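# Loop-Free Synthesis for Non-Linear Real Arithmetic: A Decision Procedure for One Output and Bounded Real Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a specification in non-linear real arithmetic (NRA) has a loop-free program. Such a program uses polynomial assignments and tests with rational constants, with no bound on degrees or on the number of branches. Akshay, Chakraborty, Govind and Joshi left this question open.

Our main result is a decision procedure for all single-output specifications with bounded real inputs. It returns either a program or one input, written with infinitesimals, at which every polynomial fails. It handles several outputs if no atom mentions two of them. It also solves the problem for rational inputs and outputs if the specification is regular, that is, the closure of its interior. Second, we show that these hypotheses cannot be dropped. For regular specifications, over both the reals and the rationals, the problem is undecidable for one output with unbounded inputs, and for two outputs with bounded inputs. Regularity is needed over the rationals because of the recent solution of Hilbert's tenth problem there. Third, for bounded real inputs and any number of outputs constrained by a linear system with an error tolerance, we decide the problem up to an arbitrarily small multiplicative slack in the tolerance.

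## 1 Introduction

A synthesizer that searches an infinite space of programs needs a way to tell that the search is hopeless. For NRA, a basic such space consists of the loop-free programs, or conditional polynomial expressions. They use a fixed number of arithmetic operations, and they are a natural target for syntax-guided synthesis (SyGuS) [3].

Akshay, Chakraborty, Govind and Joshi [2] showed that every single-output specification has a program over the rationals if loops are allowed, and that loops cannot be avoided in general. They asked when a given specification has a loop-free program, and whether one can then be synthesized effectively.

To see the difficulty, consider two specifications that ask for a square root with the same relative accuracy:

$$0\le x\le 1\ \wedge\ |y^2-x|\le x/2,$$

$$|x_1|,|x_2|\le 1\ \wedge\ |y^2-(x_1^2+x_2^2)|\le (x_1^2+x_2^2)/2 .$$

The second is realized by $y=\max(|x_1|,|x_2|)$. The first has no loop-free program, since no polynomial vanishes to order $1/2$ at $0$. Sample inputs cannot reveal this, because constants handle any finite sample. Nor does the failure of a template exclude a larger template. We are thus led to the following problem, for $\mathbb K=\mathbb R$ or $\mathbb Q$.

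> **Problem $\mathcal{LF}_{\mathbb K}$.** Given an NRA specification $\varphi(X,Y)$, decide whether some loop-free program, on every input $a$ over $\mathbb K$,
> - returns $b$ over $\mathbb K$ with $\varphi(a,b)$ if such a $b$ exists, and
> - returns $\bot$ otherwise.
>
> If so, construct such a program.

Our contributions are as follows. The number of inputs is always part of the instance.

1. *Hardness and characterization* (Section 3)
   - (a) Both problems are undecidable for regular single-output specifications with unbounded inputs, even if every input has a correct output.
   - (b) Both are undecidable for regular two-output specifications with bounded inputs.
   - (c) A single-output specification with $m$ bounded inputs has no loop-free program over $\mathbb R$ exactly when all polynomials fail at one solvable input from a fixed computable field with $m$ infinitesimals.
2. *Algorithms* (Section 4)
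   - (a) We solve $\mathcal{LF}_{\mathbb R}$ for bounded inputs whenever no atom mentions two outputs. For regular specifications in this class, the same algorithm solves $\mathcal{LF}_{\mathbb Q}$.
   - (b) For bounded inputs and constraints $\|M(X)Y-f(X)\|\le\varepsilon(X)$, we solve $\mathcal{LF}_{\mathbb R}$ up to any prescribed factor $\gamma>1$ in the tolerance.

The main step is Proposition 10. At a bounded input, the polynomial combinations of given elements that stay bounded form a finitely generated module. We show that the input can be replaced by a finitely described one without changing this module. This controls polynomials of all degrees at once.

**Related work.** Complete synthesis procedures are known for linear arithmetic [16]. Caulfield et al. [7] study the decidability of SyGuS in several theories, and Hu et al. [14] decide realizability for conditional linear integer arithmetic on finitely many examples. For polynomial programs, synthesis from a fixed template reduces to the theory of the reals [13]. None of these results treats non-linear programs whose degree and branching are both unbounded. In real geometry, Fefferman and Kollár [12] study continuous solutions of linear equations with polynomial coefficients. Our solutions may be discontinuous, but must be piecewise polynomial.

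We use several known ideas. Testing piecewise polynomial properties at points of real closed fields is the method of the real spectrum [6], as in Madden's work on the Pierce–Birkhoff conjecture [17]. Replacing a valuation by a simpler one while preserving finitely many data is the theme of Kuhlmann and Prestel [15], and Lemma 9 is a statement of that kind. Our reductions start from Denef's theorem [8] and from the known encoding of Diophantine equations by Euler differential operators [1, 9]. That polynomials bounded on an unbounded semialgebraic set can form a non-Noetherian ring was shown by Plaumann and Scheiderer [20].

## 2 Preliminaries and Problem Statement

Let $X=(x_1,\dots,x_m)$ be the inputs, $Y=(y_1,\dots,y_n)$ the outputs, and $A=\mathbb Q[X]$. A *specification* $\varphi(X,Y)$ is a Boolean combination of polynomial inequalities with rational coefficients, called *atoms*. It defines a set $G_\varphi\subseteq\mathbb R^m\times\mathbb R^n$, whose projection to $\mathbb R^m$ is the weakest pre-condition $D_\varphi$. We say that $\varphi$

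- has *bounded inputs* if $D_\varphi$ is bounded;
- is *regular* if $G_\varphi$ is the closure of its interior;
- is *separated* if no atom mentions two different outputs.

All three properties are decidable, and every single-output specification is separated.

A *formula* is a first-order formula of ordered fields with rational coefficients. By Tarski's theorem, it is effectively equivalent, in all real closed fields, to a quantifier-free formula [4]. We may therefore describe specifications by their sets $G_\varphi$.

**Form of the programs.** We use the loop-free grammar of [2]. It allows assignments of polynomial terms with rational coefficients, sequencing, conditionals on polynomial constraints, and the return of a tuple or $\bot$. There is no division. A *cover* of $\varphi$ over $\mathbb K$ is a finite set $\mathcal P\subseteq A^n$ such that, whenever $a\in\mathbb K^m$ has a correct output in $\mathbb K^n$, some $p\in\mathcal P$ satisfies $\varphi(a,p(a))$.

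**Lemma 1.** *A specification has a loop-free program over $\mathbb K$ if and only if it has a cover over $\mathbb K$. A regular specification has the same covers over $\mathbb Q$ and over $\mathbb R$.*

*Proof.* A loop-free program has finitely many paths, and each returns $\bot$ or a tuple of polynomials in the inputs. Conversely, given a cover, test $\varphi(X,p(X))$ for each member in turn. Return the first successful $p(X)$, or $\bot$ if there is none.

A real cover is a rational cover. If $\varphi$ is regular, the set of real inputs handled by a rational cover is closed. It contains the projections of the rational points of $G_\varphi$, and these points are dense in $G_\varphi$. Hence it contains $D_\varphi$. ∎

**Infinitesimals.** Let $F$ be a real closed field. An element is *bounded* if its absolute value is at most some integer. The bounded elements form a ring $O$, with a standard part homomorphism $\operatorname{st}:O\to\mathbb R$. Every convex subring $V$ of $F$ is a valuation ring containing $O$. Its maximal ideal $\mathfrak m_V$ lies in $O$, and its residue field is real closed with the induced order. The convex subrings form a chain [6, 11].

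Let $R_0$ be the field of real algebraic numbers. Let $R_s$ be the real closure of $R_{s-1}(t_s)$, where $t_s$ is positive and smaller than every positive element of $R_{s-1}$. Put $R_\infty=\bigcup_sR_s$. These are computable real closed fields. The field $R_s$ consists of the algebraic Puiseux series in $t_s$ over $R_{s-1}$, and their coefficients are computable [4].

We use Gröbner bases for membership, kernels, intersections and elimination in modules over polynomial rings [10, Ch. 15].

## 3 Hardness Results and a Characterization

We first identify the restrictions that a decision procedure needs.

**Theorem 2.**

1. *$\mathcal{LF}_{\mathbb R}$ and $\mathcal{LF}_{\mathbb Q}$ are undecidable for regular single-output specifications in which every real input has a correct rational output.*
2. *$\mathcal{LF}_{\mathbb R}$ and $\mathcal{LF}_{\mathbb Q}$ are undecidable for regular two-output specifications with bounded inputs.*
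3. *Hilbert's tenth problem over $\mathbb Q$ reduces to the complement of $\mathcal{LF}_{\mathbb Q}$ for single-output specifications with bounded inputs, not necessarily regular.*

Hilbert's tenth problem over $\mathbb Q$ is undecidable by the recent preprints [19] and [5, Cor. 1.2]. Nothing else in this paper depends on them. Part 1 concerns specifications for which the algorithm of [2] always finds a program with loops.

The following lemma, proved in Appendix A, supplies regularity.

**Lemma 3.** *Let $G_\varphi$ be non-empty and closed, with $D_\varphi$ closed. One can compute a regular specification $\varphi^\sharp$, with the same outputs and one more input, that has a real cover if and only if $\varphi$ does. If $\varphi$ has bounded inputs, $\varphi^\sharp$ can be chosen with bounded inputs. If every input in $D_\varphi$ has a correct rational output, $\varphi^\sharp$ can instead be chosen so that every real input has one.*

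*Proof of Theorem 2.* By Lemmas 1 and 3, for parts 1 and 2 it suffices to study real covers of suitable closed sets.

**1.** Let $P$ be an integer polynomial in $k$ variables, of degree $E\ge1$. It is undecidable whether $P$ has a zero in non-negative integers [18]. In variables $\xi=(\xi_1,\dots,\xi_k)$, consider the operator

$$L=P(\xi_1\partial_1,\dots,\xi_k\partial_k)=\sum_{|\alpha|\le E}c_\alpha\,\xi^\alpha\partial^\alpha .$$

Since $L\xi^\nu=P(\nu)\xi^\nu$, such a zero exists if and only if

$$\text{some }q\in\mathbb Q[\xi]\text{ satisfies }Lq=0\text{ and }q(\mathbf 1)=1,\tag{1}$$

where $\mathbf 1=(1,\dots,1)$.

Take two $k$-tuples of variables $u,z$. For $w\in\mathbb Q[u,z]$, put

$$\Lambda(w)=\sum_\alpha c_\alpha u^\alpha\,(\partial_z^\alpha w)(u,0).$$

This map is $\mathbb Q[u]$-linear, and $\Lambda(q(u+z))=(Lq)(u)$. As $P$ is non-constant, $c_\beta\ne0$ for some $\beta\ne0$. Define

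$$f=u^\beta-\frac{c_0}{\beta!\,c_\beta}z^\beta,\qquad W=\{w:\Lambda(w)=0,\ w(\mathbf 1,0)=0\}.$$

Then $\Lambda(f)=0$ and $f(\mathbf 1,0)=1$. So (1) holds if and only if $f-q(u+z)\in W$ for some $q$.

Let $J$ be the ideal $(z_1,\dots,z_k)^{E+1}$. The algebra $S=\mathbb Q[u]+J$ is generated by $u$ and the monomials $z^\alpha$ with $E<|\alpha|\le2E+1$. Since $J\subseteq W$, the set $W$ is an $S$-module. It is generated by these monomials together with its elements of $z$-degree at most $E$. The latter form the kernel of a map of finitely presented $\mathbb Q[u]$-modules. We can therefore compute generators $w_1,\dots,w_r$ of $W$ over $S$, with $w_1=z_1^{E+1}$.

Put

$$T=\{t=(u,z,e):u+z\in[0,1]^k,\ e\in[0,1]\},$$

$$g(t)=\big(u,\ (z^\alpha)_{E<|\alpha|\le2E+1},\ ew_1,\dots,ew_r\big),$$

$$G=\{(g(t),y):t\in T,\ |y-ef(u,z)|\le1+\|z\|^{1/2}\}.$$

The map $g$ is proper on $T$, so $G$ and its projection $g(T)$ are closed. Every input in $g(T)$ has an interval of correct outputs. When $z_1\neq0$, the point $g(t)$ determines $t$: the powers $z_i^{2E+1}$ determine $z$, and $ew_1$ then determines $e$.

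Suppose (1) holds. As $f-q(u+z)\in W$, there is a rational polynomial $p$ with $p(g(t))=e\,(f-q(u+z))$. Its error $|p(g(t))-ef|$ is at most $C=\max_{[0,1]^k}|q|$. So $p$ is correct whenever $\|z\|\ge C^2$. On the rest of $T$, the function $ef$ is bounded, and finitely many integer constants complete a cover.

Conversely, let $\mathcal P$ be a cover. For $p\in\mathcal P$, write $p(g(t))-ef$ as a polynomial $\Delta_p(\xi,z,e)$, where $\xi=u+z$. Suppose that every $\Delta_p$ has positive degree in $z$. Choose $\xi\in[0,1]^k$, $e\in[0,1]$ and $\zeta\in\mathbb R^k$ with $\zeta_1\ne0$, such that none of their leading forms in $z$ vanishes at $(\xi,\zeta,e)$. Along $z=s\zeta$ with $s\to\infty$, every $|\Delta_p|$ grows at least linearly. For large $s$, the input $g(t)$ is then not covered, a contradiction.

So some $\Delta_p$ lies in $\mathbb Q[\xi,e]$. Write its coefficient of $e^1$ as $-q(\xi)$. The coefficient of $e^1$ in $p(g(t))$ lies in $\sum_j Sw_j=W$, and it equals $f-q(u+z)$. Thus (1) holds.

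**2.** Denef [8] proved that it is undecidable whether a system of polynomial equations with coefficients in $\mathbb Z[s]$ has a solution in $\mathbb Q[s]$. By adding unknowns, we may write the system as

$$\sum_{i,j=0}^k b^{(l)}_{ij}c_ic_j=0\quad\text{for all }l,\qquad c_0=1,$$

with symmetric matrices $b^{(l)}$ over $\mathbb Q[s]$. Let $W$ be the $\mathbb Q[s]$-module of forms $\sum\mu_{ij}z_iz_j$, with $\mu$ symmetric, such that $\sum b^{(l)}_{ij}\mu_{ij}=0$ for all $l$. Compute generators $w_1,\dots,w_r$. The system is solvable if and only if

$$(z_0+c_1z_1+\dots+c_kz_k)^2\in W\quad\text{for some }c_i\in\mathbb Q[s].\tag{2}$$

For $t=(s,e,z_0,\dots,z_k)\in T=[0,1]^{k+3}$, put

$$g(t)=(s,\ z_1,\dots,z_k,\ z_0^3,\ ez_0^3,\ ew_1,\dots,ew_r),$$

$$G=\{(g(t),y_1,y_2):t\in T,\ y_2=e(z_0+y_1)^2\}.$$

This set is closed and its projection is compact. If the square in (2) equals $\sum d_j(s)w_j$, then $y_1=\sum_{i\ge1} c_iz_i$ and $y_2=\sum d_j\,ew_j$ give a cover with one member.

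Conversely, $g(t)$ determines $t$ when $z_0\ne0$. Finitely many non-zero polynomials cannot have zero sets that cover an open set. So some member $(p_1,p_2)$ of any cover satisfies

$$p_2(g(t))=e\,\big(z_0+p_1(g(t))\big)^2$$

identically. Grade this identity by degree in $z$. The degree-zero parts of $p_1(g)$ and $p_2(g)$ lie in $\mathbb Q[s]$, so both vanish. The degree-one part of $p_1(g)$ has the form $\sum_{i\ge1}c_i(s)z_i$. Comparing coefficients of $e$ in degree two gives (2).

**3.** Given $P$, take inputs $u,v\in[-1,1]^k$ and $0<s<1$. Require that all $v_i\ne0$, that $P(u_1/v_1,\dots,u_k/v_k)=0$, and that $sy=1$. If $P$ has no rational zero, the empty set is a rational cover. Otherwise, a rational cover would give a polynomial in $s$ that equals $1/s$ infinitely often, which is impossible. ∎

We now describe what prevents a cover from existing. An *obstruction* for $\varphi$ is a point $a\in F^m$, with $F$ real closed, such that $\exists Y\,\varphi(a,Y)$ holds in $F$ but $\varphi(a,p(a))$ fails for every $p\in A^n$.

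**Lemma 4.** *A specification has no real cover if and only if it has an obstruction in some real closed field.*

*Proof.* That $\mathcal P$ is a real cover is a first-order sentence, so it then holds in every real closed field and excludes obstructions. If there is no cover, the formulas $\exists Y\varphi(X,Y)$ and $\neg\varphi(X,p(X))$, for $p\in A^n$, are finitely satisfiable in $\mathbb R$. The compactness theorem gives an obstruction. ∎

Lemma 4 gives no algorithm, since its obstruction need not have a finite description and must satisfy infinitely many conditions. Section 4 overcomes both problems for separated specifications with bounded inputs. In particular, it proves the following.

**Theorem 5.** *A separated specification with $m$ bounded inputs has a loop-free program over $\mathbb R$ if and only if it has no obstruction in $R_m^m$.*

**Example 6.** One infinitesimal is not enough. Consider the reciprocal with a requested accuracy:

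$$1\le x\le2\ \wedge\ 0<\varepsilon\le1\ \wedge\ |xy-1|\le\varepsilon .$$

The input $(x,\varepsilon)=(1+t_1,t_2)$ is an obstruction, since a correct polynomial would satisfy $x\,p(x,0)=1$ identically.

There is no obstruction in $R_1^2$. For an admissible input there, $c=\operatorname{st}(x)$ is algebraic, so $1/c=p(c)$ for a rational polynomial $p$. Then $e=1-xp(x)$ is infinitesimal, and $|e|^j\le\varepsilon$ for some $j$. The polynomial $p(x)(1+e+\dots+e^{j-1})$ is correct at this input.

## 4 Algorithmic Procedures for Loop-Free Synthesis

### 4.1 Polynomial values in an interval

Let $a\in F^m$ be bounded, so that $A(a)=\{p(a):p\in A\}$ lies in $O$. For $v\in F^k$, define

$$\operatorname{Rel}(a;v)=\{c\in A^k:c(a)\cdot v=0\},\qquad \operatorname{Bd}(a;v)=\{c\in A^k:c(a)\cdot v\in O\}.$$

Both are $A$-submodules of $A^k$, and hence finitely generated. For $\operatorname{Bd}$, this uses the boundedness of $a$.

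An element $f$ lies in $A(a)$ exactly when $\operatorname{Rel}(a;1,-f)$ contains a pair $(p,1)$. There is a similar criterion for intervals.

**Lemma 7.** *Let $f<g$ in $F$, $h=g-f$, and $N=\operatorname{Bd}(a;1/h,-f/h)$. If $N$ contains no pair $(p,1)$, the interval $(f,g)$ misses $A(a)$.*

*Otherwise, fix $(p_0,1)\in N$ and generators $q_1,\dots,q_r$ of the ideal $\{q:(q,0)\in N\}$. Let $u=\sum|q_i(a)|$, and let $\delta$ be the distance from $p_0(a)$ to $[f,g]$. Then $(f,g)$ meets $A(a)$ if and only if*

$$p_0(a)\in(f,g),\qquad\text{or}\qquad u>0\text{ and }\delta/u\in O .$$

*Proof.* If $p(a)\in(f,g)$, then $(p,1)\in N$. Hence $p-p_0=\sum\lambda_iq_i$ with $\lambda_i\in A$, and $|p(a)-p_0(a)|\le Cu$ for an integer $C$. If $u=0$, then $p_0(a)\in(f,g)$. Otherwise $\delta/u\le C$.

Conversely, suppose $u>0$ and $\delta/u\in O$. Choose $q=\pm q_i$ with $q(a)\ge u/r$. The interval

$$\left(\frac{f-p_0(a)}{q(a)},\ \frac{g-p_0(a)}{q(a)}\right)$$

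is at bounded distance from $0$. Its length $h/q(a)$ exceeds some positive rational, because $q(a)/h\in O$. It therefore contains a rational $\rho$, and $(p_0+\rho q)(a)\in(f,g)$. ∎

The condition $\delta/u\in O$ says that $1\in\operatorname{Bd}(a;\delta/u)$. Over $R_\infty$, the whole criterion is effective by the next lemma, proved in Appendix B.

**Lemma 8.** *Given a bounded $a\in R_\infty^m$ and $v\in R_\infty^k$, one can compute generators of $\operatorname{Rel}(a;v)$ and $\operatorname{Bd}(a;v)$.*

### 4.2 Moving to a computable field

The following lemma, also proved in Appendix B, preserves finitely many formulas and prime ideals.

**Lemma 9.** *Let $b$ be a bounded tuple in $F$, and let $V_1,\dots,V_r$ be convex subrings of $F$. Let $\Theta$ and $\Theta_0$ be formulas true of $b$ and $\operatorname{st}(b)$, respectively. There are a bounded tuple $b'$ in $R_\infty$ and convex subrings $V'_j$ of $R_\infty$ such that $\Theta(b')$ and $\Theta_0(\operatorname{st}b')$ hold and, for every rational polynomial $q$ and every $j$,*

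$$q(b)=0\iff q(b')=0,\qquad q(b)\in\mathfrak m_{V_j}\iff q(b')\in\mathfrak m_{V'_j}.$$

We need to preserve the modules $\operatorname{Bd}(a;v)$ as well. Keeping their generators bounded takes only a formula. The difficulty is to keep every other combination unbounded.

**Proposition 10.** *Let $K$ be a finitely generated subfield of $F$. Let $a\in K^m$ and $z$ be bounded tuples from $K$, and let $\mathcal V$ be a finite set of tuples from $K$. Fix a formula true of finitely many elements of $K$, and a formula true of $\operatorname{st}(z)$.*

*There is a field embedding $\iota:K\to R_\infty$, not necessarily order-preserving, such that $\iota a$ and $\iota z$ are bounded, both formulas remain true for the images, and*

$$\operatorname{Bd}(\iota a;\iota v)=\operatorname{Bd}(a;v)\qquad\text{for all }v\in\mathcal V .$$

*Proof.* **Step 1: finitely many witnesses of unboundedness.** Fix $v\in\mathcal V$, and write $N=\operatorname{Bd}(a;v)\subseteq A^k$ and $\mu(c)=c(a)\cdot v$. Recall that an associated prime of a module is a prime ideal that is the annihilator of an element. A finitely generated $A$-module has finitely many, and at least one if it is non-zero [10, Thm. 3.1].

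Let $P$ be an associated prime of $A^k/N$. If $\sigma(a)=0$, then $\sigma$ annihilates $A^k/N$, so $\sigma\in P$. Hence

$$V=\{w\in F:\sigma(a)w\in O\text{ for some }\sigma\in A\setminus P\}$$

is a convex subring in which $\sigma(a)$ is a unit for every $\sigma\notin P$. The map $\mu$ extends to the localization $A_P^k$, and there $\mu^{-1}(V)=N_P$.

Put $M=\{c\in A^k:Pc\subseteq N\}$ and $H=M_P/N_P$. This is a finite-dimensional vector space over $\kappa=A_P/PA_P$, and $\mu$ embeds it in $F/V$. Let $\operatorname{val}$ be the valuation of $V$. For a non-zero class in $H$, the value $\operatorname{val}\mu(c)$ is negative and independent of the representative $c$. Multiplication by $\kappa^\times$ does not change it.

The classes whose value is at least a given threshold, together with $0$, form a subspace of $H$. These subspaces form a chain. Choose a basis of $H$ that contains a basis of each of them. The value of a non-zero linear combination is then the least value of a basis element occurring in it.

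Clear denominators to represent the basis by $c_1,\dots,c_s\in M$. Put $w_i=\mu(c_i)\in K$, and order the basis so that $|w_1|\le\dots\le|w_s|$. For every $j$ and all $\lambda_1,\dots,\lambda_j\in A$ with $\lambda_j\notin P$, we obtain

$$\frac1{w_j}\in\mathfrak m_V,\qquad \sum_{i\le j}\lambda_i(a)\frac{w_i}{w_j}\notin\mathfrak m_V .\tag{3}$$

All the elements $1/w_j$ and $w_i/w_j$ with $i\le j$ are bounded.

**Step 2: the embedding.** Perform Step 1 for every $v\in\mathcal V$ and every associated prime. Let $b$ list $a$, $z$ and all the resulting elements $1/w_j$ and $w_i/w_j$ with $i\le j$. Add bounded generators of the field $K$, which exist because every non-zero element or its inverse is bounded.

Elements of $K$ are rational functions of $b$, so the given formulas can be written as formulas about $b$ and $\operatorname{st}(b)$. To the first, add an integer bound on $|\mu(c)|$ for each of finitely many generators $c$ of each module $N$.

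Apply Lemma 9 with all the rings $V$. Since $b$ and $b'$ satisfy the same polynomial equations, $b\mapsto b'$ extends to an embedding $\iota$ of $K$. Both expressions in (3) are polynomials in $b$. So (3) holds for their images, with $V'$ in place of $V$.

**Step 3: equality of the modules.** Let $N'=\operatorname{Bd}(\iota a;\iota v)$. The added bounds give $N\subseteq N'$. Suppose $N'\ne N$. Then some $c\in N'$ has a prime annihilator $P$ modulo $N$. This $P$ is an associated prime of $A^k/N$, and we use the notation of Step 1 for it.

We have $c\in M$, and its class in $H$ is non-zero. Hence

$$\sigma c\equiv\sum_i\lambda_ic_i\pmod N$$

for some $\sigma\notin P$ and some $\lambda_i\in A$, not all in $P$. Let $j$ be the last index with $\lambda_j\notin P$. For $i>j$, we have $\lambda_ic_i\in N$. Therefore $\sum_{i\le j}\lambda_ic_i\in N'$, which means that $\iota\big(\sum_{i\le j}\lambda_i(a)w_i\big)$ is bounded.

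Multiplying by $\iota(1/w_j)\in\mathfrak m_{V'}$ gives an element of $\mathfrak m_{V'}$. This contradicts the image of (3). ∎

### 4.3 Complete synthesis for separated specifications with bounded inputs

Let $\varphi$ be separated with bounded inputs, and let $a\in F^m$ satisfy $\exists Y\varphi(a,Y)$. Then $a$ is bounded. Enlarging $F$ if necessary, choose an unbounded $\Omega>0$.

Substituting $a$ in the atoms gives polynomials in at most one variable. Let $-\Omega=f_0<\dots<f_l=\Omega$ list $\pm\Omega$ and all roots between them of the non-zero polynomials so obtained. Call the points $f_1,\dots,f_{l-1}$ and the intervals $(f_i,f_{i+1})$ *pieces*. The pieces cover $A(a)$, and $\varphi(a,\cdot)$ has constant truth value on every product of $n$ pieces. Consequently:

> $(*)$ The point $a$ is an obstruction if and only if every product of pieces on which $\varphi(a,\cdot)$ holds has a factor that misses $A(a)$.

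*Proof of Theorem 5.* By Lemmas 1 and 4, it suffices to turn an obstruction $a\in F^m$ into one in $R_m^m$.

Apply Proposition 10 to $K=\mathbb Q(a,f_0,\dots,f_l)$, with $z$ empty. Let the formula record

- that $\exists Y\varphi(a,Y)$ holds, and the order of the $f_i$;
- the constant truth value of $\varphi(a,\cdot)$ on each product of pieces;
- for each interval piece $(f,g)$ for which $p_0$ exists in Lemma 7, the signs of $p_0(a)-f$, $p_0(a)-g$ and all $q_i(a)$.

Let $\mathcal V$ contain $(\Omega)$ and, for each interval piece, the pair $(1/h,-f/h)$ and the element $\delta/u$ when it is defined.

Then $\iota\Omega$ is positive and unbounded, because $1\notin\operatorname{Bd}(a;\Omega)$. Since $\iota$ is a field embedding, $f_i\in A(a)$ if and only if $\iota f_i\in A(\iota a)$. For interval pieces, all the data in Lemma 7 are preserved. So the same pieces contain polynomial values before and after applying $\iota$. By the argument for $(*)$, the point $\iota a$ is an obstruction in some $R_s$.

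It remains to bound $s$. Let $F'$ be the real closure of $\mathbb Q(\iota a)$ in $R_s$, and let $d\le m$ be its transcendence degree. The point $\iota a$ is also an obstruction in $F'$. The valuation of the ring $O$ of $R_s$ has value group $\mathbb Q^s$, ordered lexicographically. Let $\Gamma\subseteq\mathbb Q^s$ be the value group of $F'$.

Elements whose values are rationally independent modulo $\Gamma$ are algebraically independent over $F'$. Hence $s-\dim_{\mathbb Q}\Gamma\le s-d$, that is, $\dim_{\mathbb Q}\Gamma\ge d$. An echelon basis of $\Gamma$ gives positive infinitesimals $\tau_1,\dots,\tau_d\in F'$, each smaller than every power of its predecessor. Then $t_i\mapsto\tau_i$ is an embedding of the ordered field $\mathbb Q(t_1,\dots,t_d)$, and $F'$ is algebraic over its image. So $F'\cong R_d\subseteq R_m$. ∎

**Algorithm 1.** Given a separated $\varphi$ with bounded inputs, run two searches in parallel.

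1. Enumerate the finite sets $\mathcal P\subseteq A^n$. Decide by quantifier elimination whether $\mathcal P$ is a real cover. If it is, return the program of Lemma 1.
2. Enumerate the points $a\in R_m^m$ that satisfy $\exists Y\varphi(a,Y)$. Compute the pieces with $\Omega=1/t_1$. Use Lemmas 7 and 8 to decide which of them meet $A(a)$. If $(*)$ shows that $a$ is an obstruction, return $a$.

**Theorem 11.** *Algorithm 1 terminates and solves $\mathcal{LF}_{\mathbb R}$ for every separated specification with bounded inputs. If the specification is also regular, it solves $\mathcal{LF}_{\mathbb Q}$.*

*Proof.* Each individual test terminates. By Lemma 1 and Theorem 5, exactly one of the searches succeeds, and its answer is correct. The rational statement follows from Lemma 1. ∎

### 4.4 Coupled outputs with a tolerance

By Theorem 2, arbitrary coupling of outputs cannot be handled. Proposition 10 does, however, apply to the approximate solution of linear systems.

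Let $\psi(X)$ define a bounded set. On this set, let a $k\times n$ matrix $M(X)$, a vector $f(X)$ and a scalar $\varepsilon(X)\ge0$ be functions defined by formulas. Fix a norm on $\mathbb R^k$ that is also defined by a formula. Put

$$\varphi_\gamma(X,Y):=\psi(X)\wedge\|M(X)Y-f(X)\|\le\gamma\,\varepsilon(X).$$

**Theorem 12.** *There is an algorithm that, given these data and a rational $\gamma>1$, returns one of the following:*

1. *a loop-free program whose outputs other than $\bot$ satisfy $\varphi_\gamma$, and which returns such an output on every input in $D_{\varphi_1}$;*
2. *an obstruction for $\varphi_1$ in $R_\infty^m$, showing that $\varphi_1$ has no loop-free program over $\mathbb R$.*

*Proof.* We define a test for a point $a\in F^m$ that satisfies $\exists Y\varphi_1(a,Y)$. Evaluate $M,f,\varepsilon$ at $a$. If $\varepsilon=0$, the point passes when no $p\in A^n$ satisfies $Mp(a)=f$. This can be read from an intersection of $k$ modules $\operatorname{Rel}$.

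If $\varepsilon>0$, consider

$$N=\{(p,c)\in A^{n+1}:(Mp(a)-c(a)f)/\varepsilon\in O^k\},$$

an intersection of $k$ modules $\operatorname{Bd}$. The point passes if $N$ contains no pair $(p_0,1)$. Otherwise, choose such a pair and generators $q_1,\dots,q_r$ of $\{q:(q,0)\in N\}$. Put $z_0=(Mp_0(a)-f)/\varepsilon$ and $z_i=Mq_i(a)/\varepsilon$. The point passes if

$$\Big\|\operatorname{st}z_0+\sum_i\rho_i\operatorname{st}z_i\Big\|>1\qquad\text{for all }\rho\in\mathbb R^r.\tag{4}$$

The vectors $\operatorname{st}((Mp(a)-f)/\varepsilon)$ with $(p,1)\in N$ lie in the affine space appearing in (4). They are dense in it, since they include all its points with rational $\rho$. Hence the test is independent of the choices, and a passing point is an obstruction for $\varphi_1$. In $R_\infty$, the test is decidable by Lemma 8.

Search in parallel for a passing point in $R_\infty^m$ and for a finite $\mathcal P$ such that

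$$\forall X\ \Big(\exists Y\varphi_1(X,Y)\to\bigvee_{p\in\mathcal P}\varphi_\gamma(X,p(X))\Big).$$

Such a $\mathcal P$ gives the program in item 1. If none exists, compactness gives a point $a\in F^m$ at which $\varphi_1$ is solvable but every polynomial tuple violates $\varphi_\gamma$. This point passes the test: when (4) applies, density shows that its norms are at least $\gamma$.

Apply Proposition 10 to the field generated by $a$ and the entries of $M,f,\varepsilon$. Preserve the formulas defining these entries, the solvability of $\varphi_1$ and, where they apply, the $k$ modules $\operatorname{Bd}$ and condition (4). Exact relations are preserved by any field embedding. Thus $\iota a$ passes, and the search terminates. ∎

## 5 Conclusion

For one output and bounded inputs, the existence of a loop-free program is decidable over the reals, and over the rationals for regular specifications. A negative answer comes with a checkable witness. Allowing unbounded inputs, or a second output coupled to the first, makes the problem undecidable.

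The algorithms have not been implemented, and their termination proofs give no explicit complexity bound. Two further questions remain. Can the slack in Theorem 12 be removed? What is the least number of unbounded inputs for which the single-output problem is undecidable?

## A Appendix for Section 3

*Proof of Lemma 3.* Write $G=G_\varphi$, $D=D_\varphi$ and $d(x)=\operatorname{dist}(x,D)$. Let $U$ be $\mathbb R^{m+1}$ or, for the bounded version, a bounded open rational box containing $D\times\{0\}$. Let $G^\sharp$ be the closure of the open set

$$\Big\{(x,\delta,y):(x,\delta)\in U\ \wedge\ \Big(\operatorname{dist}((x,y),G)<|\delta|+\sqrt{d(x)}\ \vee\ \|y\|\,d(x)>1\Big)\Big\}.$$

It is regular, and quantifier elimination computes a specification for it.

Let $x\in D$. If $(x,y)\in G$, then $(x,\delta,y)\in G^\sharp$ whenever $(x,\delta)\in U$. Conversely, if $(x,0,y)\in G^\sharp$, passing to the limit in the defining inequalities gives $(x,y)\in G$. So setting $\delta=0$ in a cover of $G^\sharp$ gives a cover of $G$. For $x\notin D$, every sufficiently large $y$ is correct. These observations also prove the assertion about rational outputs.

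Now let $\mathcal P$ cover $G$. Choose a rational polynomial $\ell(x)\ge1$ such that each map $x'\mapsto(x',p(x'))$, for $p\in\mathcal P$, is $\ell(x)$-Lipschitz on the unit ball about $x$. Let $(x,\delta)\in U$ with $\delta\ne0$.

If $d(x)\ell(x)^2\ge1$, the output $(2\ell(x)^2,0,\dots,0)$ is correct. Otherwise $d(x)<1$ and $\ell(x)d(x)\le\sqrt{d(x)}$. Choose $x'\in D$ nearest to $x$, and $p\in\mathcal P$ with $(x',p(x'))\in G$. Then

$$\operatorname{dist}((x,p(x)),G)\le\ell(x)d(x)<|\delta|+\sqrt{d(x)},$$

so $p(x)$ is correct.

The inputs handled by these finitely many polynomial tuples form a closed set. It therefore contains $\overline U$, and with it the projection of $G^\sharp$. ∎

## B Appendix for Section 4

*Proof of Lemma 8.* Let $a$ and $v$ lie in $R_s$. The ideal of rational polynomial relations of a tuple in $R_s$ is computable: find successive minimal polynomials over $\mathbb Q(t_1,\dots,t_s)$, clear and saturate by their denominators, and eliminate the $t_i$.

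Apply this in $R_{s+1}$ to the tuple $(a,t_{s+1}v)$. Since $t_{s+1}$ is transcendental over $R_s$, the resulting ideal of $A[W_1,\dots,W_k]$ is homogeneous in $W$. Its degree-one part is $\operatorname{Rel}(a;v)$, and generators can be read from homogeneous generators of the ideal.

We compute $\operatorname{Bd}(a;v)$ by induction on $s$. For $s=0$, it is $A^k$. For $s>0$, expand $a$ and $v$ as Laurent series over $R_{s-1}$ in a common root $\tau$ of $t_s$. Since $a$ is bounded, it has no negative powers, and its constant term $\bar a$ is bounded. Define

$$M_j=\{c\in A^k:c(a)\cdot v\in\tau^jR_{s-1}[[\tau]]\}.$$

We have $M_j=A^k$ for a computable $j\le0$.

Given generators $c_1,\dots,c_r$ of $M_j$, let $w_i$ be the coefficient of $\tau^j$ in $c_i(a)\cdot v$. For $c=\sum\lambda_ic_i$, the coefficient of $\tau^j$ in $c(a)\cdot v$ is $\lambda(\bar a)\cdot w$. So $M_{j+1}$ is the image of $\operatorname{Rel}(\bar a;w)$ under $\lambda\mapsto\sum\lambda_ic_i$. After finitely many steps we obtain $M_0$.

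A series is bounded exactly when it has no negative powers and its constant term is bounded. With the notation above for $j=0$, the module $\operatorname{Bd}(a;v)$ is thus the image of $\operatorname{Bd}(\bar a;w)$, which is computable by induction. ∎

*Proof of Lemma 9.* Add $F$ and $O$ to the given rings and reorder them, allowing repetitions, as $F=V_0\supseteq\dots\supseteq V_r=O$. Let $b_j$ be the residue of $b$ in $V_j/\mathfrak m_{V_j}$. Let $\mathfrak p_j$ be its prime ideal of rational polynomial relations, and let $d_j$ be the dimension of that ideal. Thus $b_0=b$, and $b_r$ is identified with $\operatorname{st}(b)$.

**Choosing cells.** We choose cylindrical cells $S_0,\dots,S_r$, defined over $R_0$ and interpreted in any real closed field, such that

- $b_j\in S_j$, and $\mathfrak p_j$ vanishes on $S_j$;
- $\Theta$ holds on $S_0$, and $\Theta_0$ holds on $S_r$;
- $S_{j+1}\subseteq\overline{S_j}$.

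Cell decomposition lets us choose them successively, provided that $b_{j+1}\in\overline{S_j}$. By the finiteness theorem [6, Thm. 2.7.2], the closed set $\overline{S_j}$ is a finite union of sets defined by conjunctions of inequalities $q\ge0$ over $R_0$. Since $\mathfrak m_{V_j}\subseteq\mathfrak m_{V_{j+1}}$, the inequality $q(b_j)\ge0$ implies $q(b_{j+1})\ge0$. Hence $b_{j+1}\in\overline{S_j}$.

The cell $S_j$ lies in the zero set of $\mathfrak p_j$ and contains a point of transcendence degree $d_j$. So it has dimension $d_j$, and some $d_j$ coordinates map it homeomorphically onto an open set.

**Perturbing a point.** Given $z\in S_j(R_s)$, add $t_{s+1},\dots,t_{s+d_j}$ to these coordinates and lift the result back to $S_j$. By continuity, the new point differs from $z$ by elements infinitesimal over $R_s$. It has $d_j$ algebraically independent coordinates. Its ideal of relations is thus a prime of dimension at least $d_j$ containing $\mathfrak p_j$, and so equals $\mathfrak p_j$.

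**Constructing $b'$.** Choose a point $z^*\in S_r(R_0)$ and perturb it to obtain $b'_r$. Suppose $b'_{j+1}\in S_{j+1}(R_s)$ has been constructed, where $R_s$ contains all infinitesimals used so far. Let $V'_{j+1}$ be the convex hull of $R_s$ in $R_\infty$. Since $S_{j+1}\subseteq\overline{S_j}$, some point of $S_j(R_{s+1})$ lies within $t_{s+1}$ of $b'_{j+1}$. Perturb it to obtain $b'_j$.

Finally, put $b'=b'_0$ and $V'_0=R_\infty$. Then $b'$ lies in $S_0$ and is bounded, with standard part $z^*\in S_r$. So both formulas hold. Its ideal of relations is $\mathfrak p_0$.

For each $j$, the coordinates of $b'-b'_j$ lie in $\mathfrak m_{V'_j}$, and those of $b'_j$ lie in a subfield of $V'_j$. Therefore

$$q(b')\in\mathfrak m_{V'_j}\iff q(b'_j)=0\iff q\in\mathfrak p_j\iff q(b)\in\mathfrak m_{V_j}.\qquad∎$$
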